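\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{rema}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{An exact efficiency bound for Lipschitz treatment effects with right-censored data, and the gap to causal survival forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal survival forests smooth a doubly robust score, and their theory compares them with an oracle that knows the nuisance components. We show that this oracle can be beaten, and find the benchmark that replaces it. We work at an interior covariate value, with a finite horizon, bounded hazards, and the Lipschitz conditions used to analyze these forests, taking the constants as known. For effects on a restricted mean or a survival probability, we obtain the exact local asymptotic minimax length of an equal-tailed, fixed-length confidence interval. The variance $V$ of the score is replaced by an explicit $V^*\le V$, computed by isotonic regression over follow-up time. A Kaplan--Meier estimator whose covariate bandwidth grows with time attains the bound. To match its worst-case mean squared error, an honest oracle forest with many trees and subsamples of size $o(n/\log n)$ asymptotically needs at least $V/V^*$ times as many observations, whatever its splitting rule. We characterize when $V^*=V$, and show that $V/V^*$ can be arbitrarily large.
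\end{abstract}

\section{Introduction}

A common way to estimate heterogeneous treatment effects from censored data is to compute a doubly robust score for each subject, and then average the scores near the covariate value of interest. The causal survival forests of \citet{cui} are a leading example. Theory for such methods shows that they track an oracle that knows the nuisance components. Because the censoring adjustment in the score is semiparametrically efficient for population means, one might expect that only the choice of neighborhood is left to improve. In this paper we determine how much room there actually is.

We consider $n$ independent and identically distributed subjects, with covariates $X_i\in[0,1]^p$, treatment $W_i\in\{0,1\}$, survival time $T_i=T_i(W_i)$ and censoring time $C_i$. We observe $X_i$, $W_i$, $U_i=T_i\wedge C_i$ and $\Delta_i=1\{T_i\le C_i\}$. The target is the value at an interior point $x_0$ of
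\[
\tau(x)=\E[y(T(1))-y(T(0))\mid X=x],
\]
where $y(t)=t\wedge h$ or $y(t)=1\{t\ge h\}$ for a fixed horizon $h$.

Our starting point is a detail in Assumption 7 of \citet{cui}. Along with $\tau$, it requires
\[
Q_w(s|x)=\E[y(T)\mid T>s,\,X=x,\,W=w]
\]
to be Lipschitz in $x$ \emph{for every} $s\le h$. This looks like a technical condition on a nuisance component, but it carries information that the forest does not use. It says that survivors with similar covariates have similar prospects. As the risk set near $x_0$ empties, we may therefore refill it from further away, and the added bias is discounted by the probability of surviving that long. A forest instead gives each subject one weight for the whole of follow-up.

We compute the exact value of this information, under the regularity conditions of Section~\ref{sec:method}. Let $\E_w$ denote integration over the law of $T\wedge h$ given $X=x_0$ and $W=w$. The variance of the normalized doubly robust score at $x_0$ is
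\begin{equation}\label{eq:V}
V=\sum_{w=0}^1\E_w[v_w],\qquad v_w(t)=\frac{\{Q_w(t|x_0)-y(t)\}^2}{e_w(x_0)\,S^C_w(t|x_0)},
\end{equation}
where $e_w$ is the probability of receiving treatment $w$ and $S_w^C$ is the survival function of the censoring time. We show that the best attainable length of an equal-tailed confidence interval is governed by a different quantity $V^*$. When $\tau$ is no smoother than the condition on $Q_w$ implies,
\begin{equation}\label{eq:simple}
V^*=2^{-p}\Big(\sum_{w=0}^1\E_w\big[\bar v_w^{\,1/(p+1)}\big]\Big)^{p+1},
\end{equation}
where $\bar v_w$ is the isotonic regression of $v_w$ on time. So an arithmetic mean of inverse-probability weighted terms becomes a power mean of order $1/(p+1)$, which is much less sensitive to large weights. We also prove that honest oracle forests, in the subsampling regime of \citet{cui}, cannot improve on $V$ in the worst case.

As an illustration, take the restricted mean, unit exponential survival times, and exponential censoring at a rate $\theta\in(1,p+1)$. As the horizon increases, $V$ grows like $e^{(\theta-1)h}$ while $V^*$ stays bounded. The growth in the forest's asymptotic error is then due to the method, and not to a lack of information.

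Section~\ref{sec:method} describes the model, the estimator and the general form of $V^*$. Section~\ref{sec:theory} gives the matching lower and upper bounds, and the lower bound for forests. Section~\ref{sec:examples} evaluates the gap in two settings. All proofs are in the Appendix.

\subsection{Related work}

Doubly robust censoring adjustments go back to \citet{robins}, and \citet{rubin} used them as regression outcomes. \citet{cui} combined them with the forests of \citet{wager} and \citet{athey}; later learners include those of \citet{xu} and \citet{frauen}. The closest work to ours is \citet{sandqvist}, who proves oracle efficiency for linear smoothers of these scores and leaves open how far the resulting constant is from optimal. We answer the version of that question that arises in the Lipschitz model of \citet{cui}. Without censoring, minimax rates for $\tau$ are studied by \citet{kennedy}, \citet{hou} and \citet{liu}. In our model the rate is the familiar $n^{-1/(p+2)}$, and the effect of censoring lies in the constant.

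Our optimality criterion comes from the theory of linear functionals in Gaussian models \citep{donoho,armstrong}, as does the strategy of matching a worst-case bias calculation to a hardest pair of distributions. The role of the triangular kernel under a Lipschitz condition is also classical \citep{sacks}. Our estimator modifies that of \citet{beran}, and we analyze it through the redistribution of mass described by \citet{efron}. The benefit of pooling the later parts of trajectories is known in reinforcement learning, where \citet{cheikhi} quantify it for finite Markov chains. To our knowledge, the bound $V^*$, its isotonic form, and the sharp comparison with forests are new.

\section{Estimation with widening neighborhoods}\label{sec:method}

Fix a norm $\|\cdot\|$ on $\mathbb R^p$, and let $\nu$ be the volume of its unit ball. Fix constants $K>2$, $L>0$ and $0<L_\tau\le 2L$. Our model $\cP$ consists of all laws that satisfy the following assumptions.

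\begin{assu}\emph{(Identification)}\label{assu:id}
We have $\{T(0),T(1)\}\perp W\mid X$ and $T\perp C\mid X,W$.
\end{assu}

\begin{assu}\emph{(Regularity)}\label{assu:reg}
The density $f$ of $X$ takes values in $[1/K,K]$, and the propensity score $e$ takes values in $[1/K,1-1/K]$. On $[0,h]$, the conditional survival functions $S_w(t|x)$ of $T$ and $S^C_w(t|x)$ of $C$ start at one and are absolutely continuous, with hazards $\lambda_w(t|x)\in[1/K,K]$ and $\lambda^C_w(t|x)\in[0,K]$. The functions $f$, $e$ and $\lambda^C_w(t|\cdot)$ are $K$-Lipschitz.
\end{assu}

\begin{assu}\emph{(Lipschitz constants)}\label{assu:lip}
The function $\tau$ is $L_\tau$-Lipschitz, and $Q_w(s|\cdot)$ is $L$-Lipschitz for both $w$ and all $s\in[0,h]$.
\end{assu}

These conditions imply Assumptions 1--7 of \citet{cui}. We have added the bounds on the hazards and the continuity of $f$, and we have named the Lipschitz constants. The constant $K$ will not appear in the efficiency bound. Taking $L_\tau=2L$ places no separate restriction on $\tau$, while a small ratio
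\[
\eta=L_\tau/L\in(0,2]
\]
says that the effect varies less than the prognosis does.

We write $e_1=e$, $e_0=1-e$ and $r_w(t|x)=Q_w(t|x)-y(t)$. An omitted argument $x$ means $x_0$. Differentiating the definition of $Q_w$ gives, for almost every $t\in(0,h)$,
\begin{equation}\label{eq:ode}
\partial_tQ_w(t|x)=\lambda_w(t|x)\,r_w(t|x),\qquad Q_w(h|x)=y(h).
\end{equation}
The law that defines $\E_w$ has an atom at $h$, where $v_w(h)=0$. We use the counting process notation $Y_i(t)=1\{U_i\ge t\}$, $N_i(t)=1\{U_i\le t,\Delta_i=1\}$ and $dM_i=dN_i-Y_i\lambda_{W_i}(t|X_i)\,dt$.

\subsection{The oracle causal survival forest}

With the true nuisance components, the estimating equation of \citet{cui} has the solution
\begin{equation}\label{eq:csf}
\tilde\tau=\frac{\sum_i\alpha_i\{W_i-e(X_i)\}\{\Gamma_i-m(X_i)\}}{\sum_i\alpha_i\{W_i-e(X_i)\}^2},
\qquad
\Gamma_i=Q_{W_i}(0|X_i)-\int_0^h\frac{r_{W_i}(t|X_i)}{S^C_{W_i}(t|X_i)}\,dM_i(t).
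\end{equation}
Here $m(x)=\E[y(T)\mid X=x]$, and the $\alpha_i$ are the forest weights at $x_0$. To obtain this form, integrate by parts in their score, using $d(1/S^C_w)=\lambda_w^C\,dt/S^C_w$ and \eqref{eq:ode}. Given $X_i=x_0$ and $W_i=w$, the variance of $\Gamma_i$ is $e_w\E_w[v_w]$, which explains \eqref{eq:V}.

\begin{defi}\emph{(Honest forest)}\label{defi:forest}
The weights $\alpha_i$ are averages over $B$ trees. Each tree independently draws a randomly ordered subsample of size $\ell$ without replacement. It then applies a randomized rule, common to all trees, that puts nonnegative weights summing to one on the subsample. Given the subsample indices and the randomization, the weight of subject $i$ does not depend on $(W_i,U_i,\Delta_i)$.
\end{defi}

This covers trees that choose splits on one part of the subsample and average over a nonempty leaf in the other part. Splitting rules and leaf sizes are unrestricted, and may even depend on the true distribution.

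\subsection{A product-limit estimator with a growing bandwidth}

A \emph{profile} $b$ consists of a number $b_*>0$ and two bounded nondecreasing functions $b_0,b_1:[0,h]\to[b_*,\infty)$. It is a \emph{step profile} if both functions are constant on each interval $(t_{j-1},t_j]$ of a finite grid $0=t_0<\dots<t_J=h$. Put $\delta=\delta_n=n^{-1/(p+2)}$. For arm $w$, define
\begin{gather*}
k_i(t)=1\{W_i=w\}\Big(1-\frac{\|X_i-x_0\|}{\delta\, b_w(t)}\Big)_+,\qquad
\omega_i(t)=\frac{k_i(t)Y_i(t)}{\sum_jk_j(t)Y_j(t)},\\
\hat S_w(t)=\prod_{i:\,U_i\le t,\ \Delta_i=1}\{1-\omega_i(U_i)\},
\end{gather*}
with $0/0=0$. Let $\hat\mu_w$ be $\int_0^h\hat S_w(t)\,dt$ for the restricted mean, and $\hat S_w(h)$ for the survival probability. Our estimator is $\hat\tau_b=\hat\mu_1-\hat\mu_0$.

Its worst-case bias and its variance will turn out to be governed by
\begin{equation}\label{eq:BV}
\cB(b)=L_\tau b_*+L\sum_w\E_w[b_w-b_*],\qquad \cV(b)=\sum_w\E_w[v_wb_w^{-p}].
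\end{equation}
The bias has a simple reading. Starting both arms from a common neighborhood costs $L_\tau$ per unit of bandwidth. Widening the neighborhood in arm $w$ at time $s$ moves only the mass that is still alive, and so costs $LS_w(s)$ per unit.

\subsection{An isotonic bandwidth rule}

The product $\cV(b)\cB(b)^p$ does not change when $b$ is rescaled, and the best shape of profile minimizes it. Let $\bar v_w$ be the projection of $v_w$, in mean square under $\E_w$, onto the nondecreasing functions on $[0,h]$. Let $\zeta>0$ be the largest solution of
\begin{equation}\label{eq:zeta}
\sum_w\E_w\big[\min(1,\bar v_w/\zeta)\big]=\eta.
\end{equation}
Define the profile $b^\circ$ by $b^\circ_w=(\bar v_w\vee\zeta)^{1/(p+1)}$ and $b^\circ_*=\zeta^{1/(p+1)}$, and set
\begin{equation}\label{eq:Vstar}
A=\sum_w\E_w\big[\bar v_w(\bar v_w\vee\zeta)^{-p/(p+1)}\big],\qquad V^*=\eta^{-p}A^{p+1}.
\end{equation}

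\begin{prop}\label{prop:iso}
For every law in $\cP$, the following hold.
\begin{enumerate}
\item[(i)] We have $\cV(b^\circ)=A$ and $\cB(b^\circ)=LA$. The minimum of $\cV(b)\cB(b)^p$ over all profiles is $L_\tau^pV^*$, and $b^\circ$ attains it.
\item[(ii)] We have $V^*\le V$, with equality if and only if
\begin{equation}\label{eq:criterion}
\frac{L_\tau}{L}\,\max_w\sup_{0\le s<h}\E_w[v_w\mid T>s]\le V.
\end{equation}
\item[(iii)] We have $V^*\le\eta^{-p}\big(\sum_w\E_w[\bar v_w^{\,1/(p+1)}]\big)^{p+1}$. If $L_\tau=2L$, equality holds, which gives \eqref{eq:simple}.
\end{enumerate}
\end{prop}

Thus a single bandwidth is optimal exactly when the variance still to come, per survivor, never exceeds $V/\eta$ in either arm.

\section{Asymptotics and inference}\label{sec:theory}

The quantities above depend on a law $P$ only through its \emph{local parameter}
\[
\vartheta(P)=\big(f,\,e,\,S_0,\,S_1,\,S_0^C,\,S_1^C\big)\quad\text{evaluated at }x_0.
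\]
We give such tuples the uniform norm on $[0,h]$. By the Arzel\`a--Ascoli theorem, the set $\Theta$ of tuples that obey the bounds in Assumption~\ref{assu:reg} is compact. We call $P\in\cP$ \emph{interior} if its hazards $\lambda_w(\cdot|x_0)$ take values in a compact subset of $(1/K,K)$. Our first result justifies \eqref{eq:BV}.

\begin{lemm}\label{lemm:exp}
Fix a step profile $b$, and let $P_n\in\cP$ satisfy $\vartheta(P_n)\to\vartheta$. Under $P_n$,
\[
\delta^{-1}\{\hat\tau_b-\tau(x_0)\}=\beta_n+Z_n,
\]
where $\beta_n$ is deterministic, $Z_n\to N(0,\sigma^2)$ in distribution, $\E Z_n^2\to\sigma^2$, and
\[
|\beta_n|\le\frac{p}{p+2}\,\cB(b),\qquad \sigma^2=\frac{2(p+1)}{(p+2)\nu f}\,\cV(b).
\]
Here $\cB$, $\cV$ and $f$ are evaluated at $\vartheta$.
\end{lemm}

\subsection{Shortest pointwise confidence intervals}

Fix $z>0$, and let $\Phi$ be the standard normal distribution function. We study intervals that miss on each side with probability at most $\Phi(-z)$, so that $z=1.96$ gives 95\% coverage. Define
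\begin{equation}\label{eq:H}
H_n(u)=\left\{\frac{(p+1)(p+2)\,z^2L_\tau^p}{2\nu f(x_0)}\cdot\frac un\right\}^{1/(p+2)},\qquad H_n^*=H_n(V^*).
\end{equation}
The next two theorems show that $H_n^*$ is the local asymptotic minimax half-length. In each probability, $\tau$ is the treatment effect of the law that generates the data.

\begin{theo}\label{theo:lower}
Let $P\in\cP$ be interior, let $0<\varrho<1$, and evaluate $H_n^*$ at $P$. There are laws $P_n^\pm\in\cP$ with $\vartheta(P_n^\pm)\to\vartheta(P)$ such that every sequence of estimators satisfies
\[
\liminf_{n\to\infty}\ \max\Big\{P_n^-\big(\hat\tau-\tau(x_0)>\varrho H_n^*\big),\ P_n^+\big(\hat\tau-\tau(x_0)<-\varrho H_n^*\big)\Big\}>\Phi(-z).
\]
These laws have the same covariate density, propensity score and censoring distribution as $P$.
\end{theo}

In particular, the bound applies to a randomized trial with a known censoring mechanism. It can be attained without knowing either mechanism.

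\begin{theo}\label{theo:upper}
There are statistics $\hat\tau$ and $\hat H_n$, depending only on the data, on $x_0$, $y$ and $z$, and on the constants that define $\cP$, for which the following hold uniformly over $P\in\cP$, with $H_n^*$ evaluated at $P$. First, $\hat H_n/H_n^*\to1$ in probability. Second, for either sign and for both $H=H_n^*$ and $H=\hat H_n$,
\[
P\big(\pm\{\hat\tau-\tau(x_0)\}>H\big)\le\Phi(-z)+o(1).
\]
Third, if $z^2=2/p$, then
\[
\E\{\hat\tau-\tau(x_0)\}^2\le\Big\{\frac p{p+2}+o(1)\Big\}H_n(V^*)^2.
\]
\end{theo}

The estimator is $\hat\tau_b$, with $b$ a step approximation to a multiple of $b^\circ$ chosen on a small pilot sample.

\subsection{The efficiency of causal survival forests}

An interval based on a normal approximation needs a half-length of at least the absolute bias plus $z$ standard deviations. For a forest, the worst case of this sum is governed by $V$.

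\begin{theo}\label{theo:forest}
Let $P\in\cP$ be interior, and let $0<\varrho<1$. There are laws $P_n\in\cP$ with $\vartheta(P_n)=\vartheta(P)$ that have the following property. For every sequence of honest forests with $\ell=o(n/\log n)$ and $B/\log n\to\infty$, the oracle estimator \eqref{eq:csf} satisfies, under $P_n$ and for all large $n$,
\[
|\E\tilde\tau-\tau(x_0)|+z\operatorname{sd}(\tilde\tau)\ge\varrho\,H_n(V).
\]
In particular, if $z^2=2/p$, then $\E\{\tilde\tau-\tau(x_0)\}^2\ge\varrho^2\frac p{p+2}H_n(V)^2$.
\end{theo}

Since $H_n(u)$ depends on $u$ and $n$ only through $u/n$, Theorems~\ref{theo:upper} and \ref{theo:forest} can be compared in terms of sample size. Consider the worst-case mean squared error over laws that share the local parameter of $P$. To match our estimator, the oracle forest asymptotically needs at least $V/V^*$ times as many observations. It is therefore strictly inefficient whenever \eqref{eq:criterion} fails. When \eqref{eq:criterion} holds, Theorem~\ref{theo:lower} shows that $V$ is the right benchmark for all estimators.

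\begin{rema}
Theorem~\ref{theo:forest} covers the subsample sizes $\ell=n^\gamma$, $\gamma<1$, in the theory of \citet{cui}, but not the software default $\ell=n/2$. It extends to estimated nuisance components whenever the feasible and oracle forests differ by $o(\delta)$ in root mean square. The comparison concerns the worst case over the model, and our estimator takes $L$ and $L_\tau$ as inputs. Finally, exact optimality among all estimators is claimed for the interval criterion only. For mean squared error we claim only the comparison with forests.
\end{rema}

\section{Examples}\label{sec:examples}

In both settings below, $e(x_0)=1/2$ and the two arms have the same survival and censoring laws at $x_0$. None of the gap is then due to imbalance between the arms. We drop the subscript $w$. Limits in $h$ are taken after $n\to\infty$.

\medskip\noindent{\it Setting 1: Restricted mean.}
Let the survival and censoring hazards be $1$ and $\theta$, with $1<\theta<p+1$. Then $v(t)=2e^{\theta t}(1-e^{t-h})^2$. Isotonic regression preserves order, so $\bar v(t)\le2e^{\theta t}$. Proposition~\ref{prop:iso}(iii) and direct integration give
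\[
V^*\le4\Big(\frac2\eta\Big)^p\Big(1-\frac\theta{p+1}\Big)^{-(p+1)}\ \text{ for all }h,
\qquad
V\sim\frac{8e^{(\theta-1)h}}{\theta(\theta^2-1)}\ \text{ as }h\to\infty.
\]
For every fixed $\eta$, the ratio $V/V^*$ thus grows at least like $S^C(h)^{-(1-1/\theta)}$, a power of the reciprocal of the positivity constant.

\medskip\noindent{\it Setting 2: Survival probability.}
Take $L_\tau=2L$. For $t<h$, the function $v(t)=v(0)/\{S(t)^2S^C(t)\}$ is continuous and increasing. Moreover,
\[
\E[v]=v(0)\,G,\qquad G=\int_0^h\frac{\lambda(t)}{S(t)S^C(t)}\,dt,
\]
where $G$ is the integral in Greenwood's formula. Condition \eqref{eq:criterion} says that $\E[v\mid T\le s]\ge\E[v]$ for all $0<s<h$, which is equivalent to $v(0)\ge\E[v]$. Hence
\[
V^*<V\quad\text{if and only if}\quad G>1.
\]
Since $G\ge1/S(h)-1$, this happens at every horizon beyond the median survival time, even without censoring.

Let $q=S(h)S^C(h)$ be the probability of being at risk at the horizon. By \eqref{eq:iso2} below, $\bar v\ge\min(v(0),\E[v])$, and so $V/V^*\le\max(1,G)\le1/q$. This order is sharp for $p\ge3$. To see this, let both hazards equal one and let $q<1/3$. Then $v(t)=v(0)e^{3t}$ for $t<h$, and pooling the final stretch with the atom at $h$ gives $\bar v(t)=v(0)e^{3(t\wedge t^*)}$, where $e^{2t^*}=1/(3q)$. Consequently,
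\[
\frac V{V^*}=\frac{(1/q-1)/2}{\big(\E\exp\{3(T\wedge t^*)/(p+1)\}\big)^{p+1}},
\]
and the denominator stays bounded as $q\to0$ when $p\ge3$. Table~\ref{tab} evaluates this formula. The loss is modest when a tenth of the subjects reach the horizon, and large when few do.

\begin{table}[h]
\centering
\begin{tabular}{lrrr}
 & $q=0.1$ & $q=0.01$ & $q=0.001$\\ \hline
$p=1$ & 1.07 & 1.82 & 4.27\\
$p=2$ & 1.09 & 2.37 & 8.39\\
$p=15$ & 1.15 & 3.74 & 24.0
\end{tabular}
\caption{The sample size ratio $V/V^*$ in Setting 2 with equal constant hazards. The corresponding ratio of interval lengths is $(V/V^*)^{1/(p+2)}$.}\label{tab}
\end{table}

\begin{thebibliography}{99}
\bibitem[Andersen et al.(1993)]{abgk} P. K. Andersen, \O. Borgan, R. D. Gill and N. Keiding. \emph{Statistical Models Based on Counting Processes}. Springer, 1993.
\bibitem[Armstrong and Koles\'ar(2018)]{armstrong} T. B. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86:655--683, 2018.
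\bibitem[Athey et al.(2019)]{athey} S. Athey, J. Tibshirani and S. Wager. Generalized random forests. \emph{Annals of Statistics}, 47:1148--1178, 2019.
\bibitem[Barlow et al.(1972)]{barlow} R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.
\bibitem[Beran(1981)]{beran} R. Beran. Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley, 1981.
\bibitem[Cheikhi and Russo(2023)]{cheikhi} D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289, 2023.
\bibitem[Cui et al.(2023)]{cui} Y. Cui, M. R. Kosorok, E. Sverdrup, S. Wager and R. Zhu. Estimating heterogeneous treatment effects with right-censored data via causal survival forests. \emph{Journal of the Royal Statistical Society, Series B}, 85:179--211, 2023. arXiv:2001.09887.
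\bibitem[Donoho(1994)]{donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22:238--270, 1994.
\bibitem[Efron(1967)]{efron} B. Efron. The two sample problem with censored data. \emph{Proceedings of the Fifth Berkeley Symposium}, 4:831--853, 1967.
\bibitem[Frauen et al.(2025)]{frauen} D. Frauen, M. Schr\"oder, K. Hess and S. Feuerriegel. Orthogonal survival learners for estimating heterogeneous treatment effects from time-to-event data. arXiv:2505.13072, 2025.
\bibitem[Hoeffding(1963)]{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem[Hou and Li(2026)]{hou} Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
\bibitem[Kennedy et al.(2024)]{kennedy} E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics}, 52:793--816, 2024.
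\bibitem[Liu and Neykov(2026)]{liu} S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
\bibitem[Robins and Rotnitzky(1992)]{robins} J. M. Robins and A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser, 1992.
\bibitem[Rubin and van der Laan(2007)]{rubin} D. Rubin and M. J. van der Laan. A doubly robust censoring unbiased transformation. \emph{International Journal of Biostatistics}, 3(1), 2007.
\bibitem[Sacks and Ylvisaker(1978)]{sacks} J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. \emph{Annals of Statistics}, 6:1122--1137, 1978.
\bibitem[Sandqvist(2024)]{sandqvist} O. L. Sandqvist. A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909, 2024.
\bibitem[Wager and Athey(2018)]{wager} S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{Journal of the American Statistical Association}, 113:1228--1242, 2018.
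\bibitem[Xu et al.(2024)]{xu} S. Xu, R. Cobzaru, S. N. Finkelstein, R. E. Welsch, K. Ng and Z. Shahn. Estimating heterogeneous treatment effects on survival outcomes using counterfactual censoring unbiased transformations. arXiv:2401.11263, 2024.
\end{thebibliography}

\newpage
\appendix
\begin{center}\huge Appendix\end{center}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We use the integrals
\[
\nu_1=\int(1-\|u\|)_+\,du=\frac\nu{p+1},\qquad
\nu_2=\int(1-\|u\|)^2_+\,du=\frac{2\nu}{(p+1)(p+2)}.
\]
If $\xi$ has density $(1-\|u\|)_+/\nu_1$, then $\E\|\xi\|=1-\nu_2/\nu_1=p/(p+2)$. The optimal scale $\gamma$ for the profile $b^\circ$ is defined by the first equation below, and the second follows from \eqref{eq:Vstar} and \eqref{eq:H}:
\begin{equation}\label{eq:gamma}
\nu_2fL^2A\,\gamma^{p+2}=z^2,\qquad H_n^*=\gamma\delta LA.
\end{equation}

\section{Proof of Proposition~\ref{prop:iso}}

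We use the following standard properties of isotonic regression \citep{barlow}. For bounded nondecreasing $g$ and Lipschitz $\varphi$,
\begin{gather}
\E_w[(v_w-\bar v_w)g]\le0,\qquad \E_w[(v_w-\bar v_w)\varphi(\bar v_w)]=0,\label{eq:iso1}\\
\operatorname{ess\,inf}\bar v_w=\inf_{0<s\le h}\E_w[v_w\mid T\wedge h\le s],\qquad
\operatorname{ess\,sup}\bar v_w=\sup_{0\le s<h}\E_w[v_w\mid T>s].\label{eq:iso2}
\end{gather}
The first line holds because $\bar v_w+\epsilon g$ and $\bar v_w\pm\epsilon\varphi(\bar v_w)$ are nondecreasing for small $\epsilon>0$. The second line gives the extreme slopes of the greatest convex minorant of the cumulative sum diagram.

Uniformly over $\Theta$, we have $v_w\le C$ on $[0,h]$ and $v_w\ge c$ on $[0,h/2]$. By \eqref{eq:iso2}, we may take a nondecreasing version of $\bar v_w$ with values in $[c,C]$. The left side of \eqref{eq:zeta} is continuous in $\zeta$, equals $2$ for $\zeta\le c$, and is at most $V/\zeta$. So $\zeta$ exists and $c\le\zeta\le V/\eta$. It follows that $b^\circ$, $A$ and $\gamma$ are bounded above and away from zero, uniformly over $\Theta$.

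The functions $a_w=v_w/(\bar v_w\vee\zeta)$ will serve as the slopes of the least favorable perturbations. We claim that
\begin{equation}\label{eq:dual}
\sum_w\E_w[a_w]=\eta,\qquad \E_w[a_w1\{T>s\}]\le S_w(s)\quad\text{for }0\le s<h.
\end{equation}
Let $\varphi(u)=1/(u\vee\zeta)$. The equality follows from \eqref{eq:iso1} and \eqref{eq:zeta}. For the inequality, write
\[
\varphi(\bar v_w(t))1\{t>s\}=\big\{\varphi(\bar v_w(t)\vee\bar v_w(s))-\varphi(\bar v_w(s))\big\}+\varphi(\bar v_w(s))1\{t>s\}.
\]
The first term is a Lipschitz function of $\bar v_w(t)$, and the second is nondecreasing in $t$. Hence \eqref{eq:iso1} gives $\E_w[a_w1\{T>s\}]\le\E_w[\bar v_w\varphi(\bar v_w)1\{T>s\}]\le S_w(s)$.

\begin{proof}[Proof of (i)]
The identity $\cV(b^\circ)=A$ follows from \eqref{eq:iso1}. Checking the cases $\bar v_w\le\zeta$ and $\bar v_w>\zeta$ shows that
\[
\bar v_w(b^\circ_w)^{-p}=b^\circ_*\min(1,\bar v_w/\zeta)+(b^\circ_w-b^\circ_*).
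\]
Integrating and summing over $w$ gives $LA=\cB(b^\circ)$.

Now let $b$ be any profile. The level sets $\{b_w-b_*>u\}$ are upper intervals and $a_w(h)=0$, so \eqref{eq:dual} gives $\E_w[a_w(b_w-b_*)]\le\E_w[b_w-b_*]$. Therefore $L\sum_w\E_w[a_wb_w]\le\cB(b)$. By H\"older's inequality,
\[
A=\sum_w\E_w\big[(v_wb_w^{-p})^{1/(p+1)}(a_wb_w)^{p/(p+1)}\big]\le\cV(b)^{1/(p+1)}\{\cB(b)/L\}^{p/(p+1)}.
\]
Thus $\cV(b)\cB(b)^p\ge L^pA^{p+1}=L_\tau^pV^*$, with equality at $b^\circ$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
Since $\sum_w\E_w[\bar v_w]=V$, H\"older's inequality gives
\[
A=\sum_w\E_w\Big[\bar v_w^{\,1/(p+1)}\Big(\frac{\bar v_w}{\bar v_w\vee\zeta}\Big)^{p/(p+1)}\Big]\le V^{1/(p+1)}\eta^{p/(p+1)},
\]
which is $V^*\le V$. Equality holds if and only if $\bar v_0\vee\zeta$ and $\bar v_1\vee\zeta$ are almost surely equal to one constant. By \eqref{eq:zeta} that constant must be $V/\eta$, so that $\bar v_w\le V/\eta$ for both $w$. Conversely, if $\bar v_w\le V/\eta$ for both $w$, then $\zeta=V/\eta$ and $\bar v_w\vee\zeta=V/\eta$. By \eqref{eq:iso2}, this condition is \eqref{eq:criterion}.

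Part (iii) follows from $\bar v_w\vee\zeta\ge\bar v_w$. When $\eta=2$, equation \eqref{eq:zeta} forces equality here almost surely.
\end{proof}

\section{Proof of Lemma~\ref{lemm:exp}}

\begin{proof}
We work in one arm $w$ and mostly suppress it from the notation. Write $Q_i(t)=Q_w(t|X_i)$, and define $r_i$, $\lambda_i$ and $\lambda^C_i$ in the same way. Let $b^{(j)}$ be the value of $b_w$ on $(t_{j-1},t_j]$, and put $b^{(0)}=b_*$. Unindexed $f$, $e_w$, $S$, $S^C$ and $r$ refer to the limit $\vartheta$. Only subjects within $C\delta$ of $x_0$ receive weight, and $n\delta^p=\delta^{-2}$.

\emph{Step 1: Laws of large numbers.} We first show that $S(t|x)$ is continuous in $x$, uniformly over $t\le h$ and over $\cP$. For the survival probability, this follows from $S(t|x)=Q(0|x)/Q(t|x)$ and $Q\ge e^{-Kh}$. For the restricted mean, \eqref{eq:ode} gives
\[
S(t|x)=\frac{r(0|x)}{r(t|x)}\exp\Big\{-\int_0^t\frac{ds}{r(s|x)}\Big\},\qquad r(t|x)\ge e^{-Kh}(h-t).
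\]
This handles $t\le h-\epsilon$, and on $[h-\epsilon,h]$ the function $S(\cdot|x)$ varies by at most $K\epsilon$. Hence, under $P_n$, the functions $S(t|x)$, $S^C(t|x)$ and $r(t|x)$ converge to their limits uniformly over $t\le h$ and $\|x-x_0\|\le C\delta$.

If $g_i$ is a uniformly bounded function of observation $i$ that vanishes outside this ball, then $\delta^2\sum_ig_i$ has variance $O(\delta^2)$. Computing means, we obtain in probability, for $t\in(t_{j-1},t_j]$ and $l=1,2$,
\begin{equation}\label{eq:lln}
\begin{split}
\delta^2\sum_ik_i(t)Y_i(t)&\to\nu_1fe_w\,(b^{(j)})^p\,S(t)S^C(t),\\
\delta^2\sum_i\int_{t_{j-1}}^tk_i^l\,dN_i&\to\nu_lfe_w\,(b^{(j)})^p\int_{t_{j-1}}^tS^C\,(-dS).
\end{split}
\end{equation}
The second limit also holds with $Y_i\lambda_i\,ds$ in place of $dN_i$. By monotonicity on each interval, these limits are uniform in $t$.

Let $I(t)$ be the indicator that $\sum_ik_i(t)Y_i(t)\ge c\delta^{-2}$. This process is predictable, and $I(t)\omega_i(t)\le C\delta^2$. Let $\Omega_n$ be the event that $I=1$ on $(0,h]$. The number of subjects in the arm who lie within $b_*\delta/2$ of $x_0$ and are at risk at $h$ is binomial, with mean of order $\delta^{-2}$. So for small $c$, Chernoff's bound gives $P_n(\Omega_n^c)\le\exp(-c\delta^{-2})$. All terms below are bounded by $Cn$, so $\Omega_n^c$ is negligible in mean square. By \eqref{eq:lln}, $\sum_i\int_0^t\omega_i\,dN_i\to-\log S(t)$ uniformly in probability. Its jumps are $O(\delta^2)$ on $\Omega_n$, and so $\hat S\to S$ uniformly in probability.

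\emph{Step 2: An exact decomposition.} On $\Omega_n$, consider for $0\le t<h$
\[
\Psi(t)=\int_{(0,t]}y\,(-d\hat S)+\hat S(t)\sum_i\omega_i(t+)Q_i(t).
\]
Almost surely, the observed times in $[0,h]$ are distinct and avoid the grid. Then $\Psi(h-)=\hat\mu_w$. With $\bar Q=\sum_i\omega_iQ_i$, the process $\Psi$ changes in four ways.
\begin{itemize}
\item Between jumps, its derivative is $\hat S\sum_i\omega_i\lambda_ir_i$, by \eqref{eq:ode}.
\item When subject $i$ fails, the products $\hat S\omega_j$ for $j\ne i$ are unchanged, and $\Psi$ jumps by $-\hat S(t-)\omega_ir_i$.
\item When subject $i$ is censored, $\Psi$ jumps by $\hat S\omega_i(\bar Q-Q_i)/(1-\omega_i)$.
\item At $t_j$, it jumps by $\hat S(t_j)\sum_i\{\omega_i(t_j+)-\omega_i(t_j)\}Q_i(t_j)$.
\end{itemize}
Put $q_i(t)=Q_i(t)-Q_w(t|x_0)$, which is $O(\delta)$ for every subject with positive weight. Let $N^C_i(t)=1\{U_i\le t,\Delta_i=0\}$. On $\Omega_n$, we have shown that $\hat\mu_w-Q_w(0|x_0)=D_w+E_w+R_w$, where
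\begin{align*}
D_w&=\sum_i\omega_i(0+)q_i(0)+\sum_{j=1}^{J-1}\hat S(t_j)\sum_i\{\omega_i(t_j+)-\omega_i(t_j)\}q_i(t_j),\\
E_w&=-\sum_i\int_0^hI\,\hat S(t-)\,\omega_ir_i\,dM_i,\\
R_w&=\sum_i\int_0^hI\,\hat S(t-)\frac{\omega_i}{1-\omega_i}(\bar Q-Q_i)\,dN_i^C.
\end{align*}

\emph{Step 3: The censoring term.} The compensator of $N^C_i$ is $\int Y_i\lambda^C_i\,dt$. Since $I\sum_i\omega_i^2\le C\delta^2$ and $\bar Q-Q_i=O(\delta)$, the martingale part of $R_w$ has variance $O(\delta^4)$. Since $\sum_i\omega_i(\bar Q-Q_i)=0$, the compensator of $R_w$ equals
\[
\int_0^hI\,\hat S\sum_i\omega_i(\bar Q-Q_i)\Big\{\frac{\lambda^C_i}{1-\omega_i}-\lambda_w^C(t|x_0)\Big\}dt.
\]
The factor in braces is $O(\delta)$ by Assumption~\ref{assu:reg}. Thus $\E R_w^2=O(\delta^4)$.

\emph{Step 4: The noise.} By Step 1, the predictable variation of $E_w/\delta$ satisfies
\[
\int_0^h\frac{I\,\hat S^2\ \delta^2\sum_ik_i^2Y_ir_i^2\lambda_i}{(\delta^2\sum_ik_iY_i)^2}\,dt\ \to\ \frac{\nu_2}{\nu_1^2f}\,\E_w[v_wb_w^{-p}]
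\]
in probability, and it is bounded by a constant. Here $\nu_2/\nu_1^2=2(p+1)/\{(p+2)\nu\}$. The jumps of $E_w/\delta$ are $O(\delta)$, and the martingales of the two arms are orthogonal. The martingale central limit theorem \citep[Theorem II.5.1]{abgk} requires just a deterministic limit for the predictable variation and vanishing jumps. It gives $(E_1-E_0)/\delta\to N(0,\sigma^2)$. The second moment converges by bounded convergence.

\emph{Step 5: The bias.} Let $\bar q_w(t,u)=\E\,Q_w(t|x_0+\delta u\xi)-Q_w(t|x_0)$, with the expectation taken over $\xi$. Apply the variance bound of Step 1 to $k_iY_iq_i/\delta$, at and just after each grid point. This gives
\[
D_w=\bar q_w(0,b_*)+\sum_{j=0}^{J-1}S(t_j)\big\{\bar q_w(t_j,b^{(j+1)})-\bar q_w(t_j,b^{(j)})\big\}+o_p(\delta).
\]
The remainder is bounded by $C\delta$, so it is also $o(\delta)$ in root mean square. Using the same $\xi$ for both bandwidths in each difference, Assumption~\ref{assu:lip} bounds the absolute value of the sum by
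\[
\delta L\,\E\|\xi\|\sum_{j=0}^{J-1}S(t_j)\,(b^{(j+1)}-b^{(j)})=\frac{p}{p+2}\,\delta L\,\E_w[b_w-b_*].
\]
Finally, $\bar q_1(0,b_*)-\bar q_0(0,b_*)=\E\,\tau(x_0+\delta b_*\xi)-\tau(x_0)$, which is at most $\frac p{p+2}\delta L_\tau b_*$ in absolute value. Taking $\delta\beta_n$ to be the deterministic part of $D_1-D_0$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{theo:lower}}

Both lower bounds use the following construction. Quantities without an argument $x$ are those of the interior law $P$ at $x_0$, and $\tau_0$ is its treatment effect there.

\begin{lemm}\label{lemm:pert}
Let $0<\kappa<1$. For each $n$, let $u_w(t,x)$ be measurable, $1$-Lipschitz in $x$, and bounded in absolute value by $C\delta$. On $[0,h)$, take the survival hazards
\[
\lambda_w(t|x)=\lambda_w(t)\{1-\phi_w(t,x)\},\qquad \phi_w(t,x)=(2w-1)\,\kappa L\,\frac{a_w(t)}{r_w(t)}\,u_w(t,x).
\]
For large $n$, these hazards lie in $[1/K,K]$ and Assumption~\ref{assu:lip} holds. Moreover, uniformly in $x$,
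\[
\tau(x)=\tau_0+\kappa L\sum_w\E_w[a_wu_w(\cdot,x)]+O(\delta^2).
\]
\end{lemm}

\begin{proof}
The ratio $a_w/r_w=r_w/\{e_wS^C_w(\bar v_w\vee\zeta)\}$ is bounded. So $\phi_w=O(\delta)$, and the hazard bounds hold because $P$ is interior.

For any two hazards $\lambda$ and $\tilde\lambda$, equation \eqref{eq:ode} gives $\{S(Q-\tilde Q)\}'=S\tilde r(\lambda-\tilde\lambda)$. Therefore
\begin{equation}\label{eq:duhamel}
Q(s)-\tilde Q(s)=\int_s^h\frac{S(t)}{S(s)}\,\tilde r(t)\{\tilde\lambda(t)-\lambda(t)\}\,dt.
\end{equation}
Apply this to the perturbed hazard at $x$ and the unperturbed hazard $\lambda_w(t)$. Since $S_w(t|x)=S_w(t)\{1+O(\delta)\}$, we obtain $r_w(t|x)=r_w(t)+O(\delta)$ and the formula for $\tau(x)$.

Next apply \eqref{eq:duhamel} to the perturbed hazards at $x$ and at $x'$. Uniformly in $s<h$,
\[
Q_w(s|x)-Q_w(s|x')=(2w-1)\kappa L\,\E_w\big[a_w\{u_w(\cdot,x)-u_w(\cdot,x')\}\mid T>s\big]+O(\delta\|x-x'\|).
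\]
By \eqref{eq:dual}, the Lipschitz constant of $Q_w(s|\cdot)$ is at most $\kappa L+O(\delta)$, and that of $\tau$ is at most $\kappa L_\tau+O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Choose $\kappa\in(\varrho,1)$, and let $\phi_w$ correspond to
\[
u_w(t,x)=\big(\gamma\delta\,b_w^\circ(t)-\|x-x_0\|\big)_+.
\]
Let $P_n^\pm$ have survival hazards $\lambda_w(t)(1\mp\phi_w)$, and let $P^0$ have survival hazards $\lambda_w(t)$ at every $x$. In all three laws, take from $P$ the covariate density, the propensity score, the censoring distribution and the law of $T$ given $(T>h,X,W)$, and impose Assumption~\ref{assu:id}. By Lemma~\ref{lemm:pert}, $P^\pm_n\in\cP$ for large $n$. Also $\vartheta(P_n^\pm)\to\vartheta(P)$. Since $\sum_w\E_w[a_wb^\circ_w]=A$, equation \eqref{eq:gamma} shows that the treatment effects at $x_0$ are
\begin{equation}\label{eq:sep}
\tau_0\pm\kappa H_n^*+O(\delta^2).
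\end{equation}

Write $\phi_i=\phi_{W_i}(\cdot,X_i)$. The likelihood ratios $\Lambda^\pm_n$ of the sample with respect to $P^0$ satisfy
\[
\log\Lambda_n^\pm=\mp G_n-\frac{1+O(\delta)}2\sum_i\int_0^h\phi_i^2\,dN_i,\qquad G_n=\sum_i\int_0^h\phi_i\,dM_i,
\]
where the $M_i$ are the martingales under $P^0$. Now $(a_w/r_w)^2e_wS^C_w=v_w(b^\circ_w)^{-2p-2}$, and $n\int u_w(t,x)^2dx=\nu_2\{\gamma b_w^\circ(t)\}^{p+2}$ for large $n$. By continuity of $f$, $e$ and $S^C_w$ in $x$, under $P^0$,
\[
\operatorname{Var}(G_n)=n\,\E\int_0^h\phi_1^2\,dN_1\to\kappa^2L^2f\nu_2\gamma^{p+2}A=\kappa^2z^2.
\]
The summands of $G_n$ are independent, centered and $O(\delta)$, so $G_n\to\kappa zZ$ in distribution, with $Z$ standard normal. The sum $\sum_i\int\phi_i^2\,dN_i$ has variance $O(\delta^2)$, so it converges to $\kappa^2z^2$ in probability.

For any test between $P_n^+$ and $P_n^-$, the two error probabilities sum to at least $\E\min(\Lambda_n^+,\Lambda_n^-)$, computed under $P^0$. By Fatou's lemma,
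\[
\liminf_n\E\min(\Lambda_n^+,\Lambda_n^-)\ge\E\exp(-\kappa z|Z|-\kappa^2z^2/2)=2\Phi(-\kappa z).
\]
Consider the test that chooses $P_n^+$ when $\hat\tau>\tau_0$. By \eqref{eq:sep}, for large $n$ each of its errors implies the corresponding event in the theorem. The lower limit in the theorem is therefore at least $\Phi(-\kappa z)>\Phi(-z)$.
\end{proof}

\section{Proof of Theorem~\ref{theo:upper}}

\begin{proof}
For the profile $\gamma b^\circ$, Proposition~\ref{prop:iso}(i) and \eqref{eq:gamma} show that the expressions in Lemma~\ref{lemm:exp} take the values
\begin{equation}\label{eq:split}
\delta\,\frac p{p+2}\,\cB(\gamma b^\circ)=\frac p{p+2}H_n^*,\qquad \delta\sigma=\frac2{(p+2)z}H^*_n.
\end{equation}
The first plus $z$ times the second is $H_n^*$. When $z^2=2/p$, their squares sum to $\frac p{p+2}(H_n^*)^2$. It remains to approximate this profile from the data.

\emph{Continuity.} As $\vartheta$ ranges over $\Theta$, the profiles $\gamma b^\circ$ take values in a fixed interval $[c,C]$. Consider all profiles with values in that interval. They have uniformly bounded variation, as do the functions $v_w$, and $v_w$ is Lipschitz in $\vartheta$ for the uniform norm. Integration by parts shows that $\cB(b)$ and $\cV(b)$ are Lipschitz in $\vartheta$, uniformly over these profiles. By the variational formula in Proposition~\ref{prop:iso}(i), $V^*$ is Lipschitz in $\vartheta$ too.

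Next, on a grid of mesh at most $\epsilon$, replace $b_w$ by $b_w(t_j)$ on each $(t_{j-1},t_j]$. This changes $\cB$ and $\cV$ by $O(\epsilon)$, because $b_w$ is monotone, $b_w(h)$ is unchanged, and $T$ has density at most $K$ on $[0,h)$.

\emph{Construction.} Fix a small $\epsilon>0$ and a finite $\epsilon$-net of $\Theta$. To each net point, attach this step approximation of its profile $\gamma b^\circ$. Set aside $n_0=\lceil\sqrt n\rceil$ subjects, and keep those within $n_0^{-1/(p+2)}$ of $x_0$. Estimate $\vartheta$ by their normalized count, their treated fraction, and their Kaplan--Meier curves for survival and for censoring in each arm. Step 1 of the proof of Lemma~\ref{lemm:exp}, with a flat kernel, shows that this estimate is consistent along every sequence with convergent local parameters. By compactness, it is uniformly consistent over $\cP$.

Select the net point nearest to the estimate. Let $\hat\tau$ be $\hat\tau_b$ with the attached profile, computed on the remaining $n-n_0\sim n$ subjects. Let $\hat H_n$ be $H_n^*$ evaluated at the net point.

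\emph{Analysis.} Take any sequence $P_n\in\cP$, and pass to a subsequence along which $\vartheta(P_n)$ converges. Given the pilot sample, Lemma~\ref{lemm:exp} applies to each of the finitely many profiles. With probability tending to one, the selected net point is within $2\epsilon$ of $\vartheta(P_n)$. On that event, the bias bound and the limiting standard deviation are within factors $1+O(\epsilon)$ of \eqref{eq:split}, and $\hat H_n/H_n^*=1+O(\epsilon)$. Off that event, the conditional mean squared error is still $O(\delta^2)$.

Since the sequence was arbitrary, all three claims hold uniformly over $\cP$ up to an error $C\epsilon+o(1)$, where $C$ does not depend on $\epsilon$. Letting $\epsilon=\epsilon_n$ decrease to zero slowly enough completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{theo:forest}}

\begin{proof}
Put $H=H_n(V)$, $s_n=H/L_\tau$ and $k(x)=(1-\|x-x_0\|/s_n)_+$. Choose $\kappa\in(\varrho,1)$, and apply Lemma~\ref{lemm:pert} with $u_w(t,x)=s_n\{1-k(x)\}$. Let $P_n$ have these survival hazards and the covariate density of $P$. Let its propensity score and censoring hazards be constant in $x$, and equal to those of $P$ at $x_0$. Then $P_n\in\cP$ for large $n$, and $\vartheta(P_n)=\vartheta(P)$. By \eqref{eq:dual}, uniformly in $x$,
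\[
d(x):=\tau(x)-\tau(x_0)=\kappa H\{1-k(x)\}+O(\delta^2).
\]
Define
\[
\chi_i=\frac{(W_i-e)^2}{e(1-e)},\qquad \varepsilon_i=\frac{(W_i-e)\{\Gamma_i-Q_{W_i}(0|X_i)\}}{e(1-e)}.
\]
These variables are bounded, and $\chi_i\ge c$. Given $X_i$, the means of $\chi_i$, $\varepsilon_i$ and $\varepsilon_i^2$ are $1$, $0$ and $V+O(\delta)$. Since $Q_w(0|x)=m(x)+(w-e)\tau(x)$,
\[
\tilde\tau-\tau(x_0)=\frac{\Sigma_1+\Sigma_2}{\Sigma_0},\qquad
\Sigma_0=\sum_i\alpha_i\chi_i,\quad \Sigma_1=\sum_i\alpha_i\chi_id(X_i),\quad \Sigma_2=\sum_i\alpha_i\varepsilon_i.
\]
Let $\bar k=\E\sum_i\alpha_ik(X_i)\in[0,1]$. Honesty gives
\begin{equation}\label{eq:means}
\E\Sigma_0=1,\qquad\E\Sigma_1=\kappa H(1-\bar k)+O(\delta^2),\qquad\E\Sigma_2=0.
\end{equation}

The weights depend on the outcomes of other subjects, so we must rule out that $\Sigma_1$ cancels the noise in $\Sigma_2$. Let $g_i$ be a fixed function of observation $i$, with $|g_i|\le1$. Given the data, $\sum_i\alpha_ig_i$ is an average of $B$ independent terms in $[-1,1]$. Its conditional mean is a U-statistic of order $\ell$ with a kernel in $[-1,1]$. The inequalities of \citet{hoeffding} for averages and for U-statistics give
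\[
P_n\Big(\Big|\sum_i\alpha_ig_i-\E\sum_i\alpha_ig_i\Big|>2\epsilon\Big)\le2e^{-B\epsilon^2/2}+2e^{-\lfloor n/\ell\rfloor\epsilon^2/2}.
\]
For fixed $\epsilon$, the right side decays faster than any power of $n$. We apply this to constant multiples of $\Sigma_0$ and of $\Sigma_1/\delta$. The second application gives $\operatorname{Var}(\Sigma_1)=o(\delta^2)$.

Suppose that the first claim of the theorem fails along a subsequence. Along it, the bounded variable $\tilde\tau-\tau(x_0)$ is $O(\delta)$ in root mean square. By the concentration of $\Sigma_0$, its product with $\Sigma_0-1$ is then $o(\delta)$ in root mean square. Hence
\begin{equation}\label{eq:lin}
\tilde\tau-\tau(x_0)=\E\Sigma_1+\Sigma_2+o(\delta)\quad\text{in root mean square}.
\end{equation}

We bound the variance of $\Sigma_2$ by a projection, in the spirit of \citet{wager}. Let $\Xi=\sum_jk(X_j)\varepsilon_j$. By honesty, $\E[\alpha_i\varepsilon_ik(X_j)\varepsilon_j]=0$ for $j\ne i$, and so $\E[\Sigma_2\Xi]=\{V+o(1)\}\bar k$. By \eqref{eq:H},
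\[
\E\Xi^2\sim n s_n^p\,\nu_2fV=z^2V^2/H^2.
\]
The Cauchy--Schwarz inequality gives $z\operatorname{sd}(\Sigma_2)\ge\{1+o(1)\}\bar kH$. Combining this with \eqref{eq:means} and \eqref{eq:lin},
\[
|\E\tilde\tau-\tau(x_0)|+z\operatorname{sd}(\tilde\tau)\ge\kappa H(1-\bar k)+\bar kH-o(\delta)\ge\{\kappa-o(1)\}H.
\]
Since $\kappa>\varrho$, this is a contradiction.

For the second claim, the square of the left side is at most $1+z^2$ times the mean squared error. When $z^2=2/p$, this factor is $(p+2)/p$.
\end{proof}

\end{document}
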